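# A Sharp Correlation Threshold for Fusograms – When Fused Lasso Clustering of Regression Coefficients Is Hierarchical

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLARCC method of Tang and Song (2016) clusters regression coefficients across $K$ studies by an adaptive fused lasso on their estimated ordering, and displays the solution path of each covariate as a tree, the fusogram. Such a tree exists only if fused coefficients never separate again. We determine how much correlation between covariates this property tolerates. We consider the linear model with a fixed number $p\ge2$ of standardized covariates, inverse-gap weights and no sparsity penalty. Without covariate-wise weights, the largest correlation that guarantees a tree for all responses is asymptotically $\sqrt{\pi}/(2K\sqrt{\log K})$, where correlation is measured by absolute row sums. Below this threshold a path has at most $pK$ clustering patterns. At $a>1$ times the threshold, the worst case has $\exp(K^{1-1/a^2+o(1)})$ patterns. At correlation $1/K$ it has $\exp(\Theta(K))$, even with two covariates and the same design in every study. With covariate-wise range weights, the threshold is zero. Finally, consider Gaussian data with a fixed non-orthogonal design common to all studies and no covariate-wise weights. If a fixed fraction of the studies share their true coefficients, then linearly many fused pairs separate with probability exponentially close to one.

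**Keywords:** Fused lasso, Data integration, Solution path, Hierarchical clustering, Phase transition

## 1. Introduction

When a regression model is fitted to many related studies, it is natural to ask which studies share the effect of a given covariate. Tang and Song (2016) address this question with FLARCC, which combines the fused lasso (Tibshirani et al., 2005), adaptive weights (Zou, 2006) and an estimated ordering of the coefficients (Ke et al., 2015; Wang et al., 2016). They prove an oracle property for fixed $K$. They also present FLARCC as an agglomerative method: the path of each covariate is drawn as a tree, and tuning is read as pruning that tree. This reading is not proved in their paper. It is not automatic, because the covariates are sorted in different orders and interact through the likelihood.

The known guarantees against splitting concern problems without this interaction. Friedman et al. (2007) showed that the unweighted fused lasso signal approximator never splits, and Tibshirani and Taylor (2011) related this to diagonal dominance. Hocking et al. (2011) and Chiquet et al. (2017) gave guarantees for all-pairs $\ell_1$ penalties with uniform and with distance-decreasing weights. The latter authors also observed splits for adaptive all-pairs weights with unbalanced groups. Chi and Steinerberger (2019) gave conditions on the weights under which convex clustering recovers a prescribed tree.

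Long paths are also known. For one chain with arbitrary weights, Bento et al. (2018) showed that the worst-case number of segments is quadratic. For the lasso with an arbitrary design, Mairal and Yu (2012) constructed exponentially long paths; Sharma (2026) gave a version with polynomial bit length, and Li and Singer (2018) gave polynomial bounds for randomly perturbed designs. These constructions do not settle the case of FLARCC. Its design is block diagonal with blocks of fixed size, and its ordering and weights are dictated by the responses.

In this paper, we locate the correlation at which the FLARCC path can stop being a tree, including the leading constant. We also give upper and lower bounds on the number of clustering patterns beyond that point, with matching exponents. The results are for the linear model with the weight exponent $r=1$ used in the numerical work of Tang and Song (2016). The upper bounds allow a different standardized design in each study. The lower bounds need only one $2\times2$ Gram matrix, common to all studies, and give exponential length when its eigenvalues are $1\pm1/K$. We are not aware of an earlier sharp transition of this kind for a lasso-type path.

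Two ideas in the proofs have precedents elsewhere. Our extremal configurations approximate the recursion $x_{i+1}=x_i-1/(x_1+\dots+x_i)$, which Hall et al. (2014) introduced in a model of quantum mechanics and whose Gaussian limit was proved by McKeague and Levin (2016). Our long paths come from iterating a tent map, as in the depth separations of Telgarsky (2016). We prove the estimates that we need directly.

Section 2 defines the path. Section 3 states the threshold and the bounds on the number of patterns. Section 4 treats covariate-wise weights, Section 5 treats Gaussian data, and Section 6 concludes. Appendix A contains the upper bounds and Appendix B the constructions.

## 2. The Path of Parameter Fusion

This section fixes the estimator and records its optimality conditions.

### 2.1 Notations and Method

Covariates are indexed by $j=1,\dots,p$ and studies by $k=1,\dots,K$. Study $k$ has $n_k$ subjects, a positive definite Gram matrix $G_k=X_k^\top X_k/n_k$, and a least squares estimate $y_k=(y_{1,k},\dots,y_{p,k})^\top$. Every array $y$ arises from some responses. We assume that $y_{j,1},\dots,y_{j,K}$ are distinct for each $j$.

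For covariate $j$, let $(e)$ denote the study with the $e$th smallest estimate. The *edge* $(j,e)$ joins $(e)$ and $(e+1)$. Its *gap* and its *fitted difference* are
$$d_{j,e}=y_{j,(e+1)}-y_{j,(e)},\qquad \theta_{j,e}=\beta_{j,(e+1)}-\beta_{j,(e)}.$$
We treat all covariates as heterogeneous, take $r=1$, and use no sparsity penalty. After absorbing constant factors into $\lambda$, the FLARCC estimator $\hat\beta(\lambda)$ minimizes
$$\frac12\sum_{k=1}^K(\beta_k-y_k)^\top G_k(\beta_k-y_k)+\lambda\sum_{j=1}^p\nu_j\sum_{e=1}^{K-1}\frac{|\theta_{j,e}|}{d_{j,e}},\qquad \nu_j=(y_{j,(K)}-y_{j,(1)})^{-s}.\tag{1}$$
Here $s\ge0$, and $s=0$ means that no covariate-wise weights are used. Problem (1) is a generalized lasso with a design of full column rank. Its solution is therefore unique, continuous and piecewise linear in $\lambda$, with finitely many pieces (Tibshirani and Taylor, 2011).

An edge is *fused* if its fitted difference is zero. A *cluster* of covariate $j$ is a maximal string of studies joined by fused edges, and the *clustering pattern* is the set of all fused edges. An edge *opens* at $\lambda_0$ if it is fused at $\lambda_0$ and not fused immediately to the right of $\lambda_0$. The path is *agglomerative* if no edge ever opens. This holds exactly when the clusters of each covariate are nested, so that every fusogram is a tree.

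For $0<\rho<1$, let $\mathcal G(\rho)$ be the class of designs in which each $G_k$ has unit diagonal and
$$\sum_{j'\ne j}|(G_k)_{jj'}|\le\rho\qquad\text{for all } j,k.$$
Let $G^\rho\in\mathcal G(\rho)$ be the design in which, for every study, the $(1,2)$ and $(2,1)$ entries equal $\rho$ and the other off-diagonal entries vanish. For $p=2$, an example is a multi-center trial with an intercept and a $\pm1$ treatment indicator, where the proportions in the two arms differ by $\rho$.

### 2.2 Optimality Conditions

Put $z=\hat\beta(\lambda)-y$ and $\lambda_j=\lambda\nu_j$. Call $(G_kz_k)_j$ the *score* of study $k$ for covariate $j$. Let the *multiplier* $v_{j,e}$ be the sum of the scores of $(1),\dots,(e)$. In the partial-sum form familiar from the taut string (Davies and Kovac, 2001), the optimality conditions are $v_{j,0}=v_{j,K}=0$ and, on each edge,
$$|v|\le\lambda_j/d,\qquad v\,\theta=\lambda_j|\theta|/d,\qquad\text{where }\ \theta=d+z_{j,(e+1)}-z_{j,(e)}.\tag{2}$$
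Summation by parts gives
$$\sum_k z_k^\top G_kz_k=\sum_{j,e}v_{j,e}(d_{j,e}-\theta_{j,e})\le (K-1)\sum_j\lambda_j.\tag{3}$$
When $s=0$, we also have the scaling relation
$$\hat\beta(\lambda;y)=\sqrt\lambda\;\hat\beta(1;y/\sqrt\lambda).\tag{4}$$

## 3. Large-$K$ Properties

Throughout this section, $s=0$, and $p\ge2$ and $\varepsilon\in(0,1)$ are fixed. Constants, and the meaning of "large $K$", depend only on $p$ and $\varepsilon$. Define
$$\rho_K=\frac{\sqrt\pi}{2K\sqrt{\log K}},\qquad Q=\frac{\pi}{4K^2\rho^2}=\Big(\frac{\rho_K}{\rho}\Big)^2\log K.$$

**Theorem 1** *Let $s=0$. For all large $K$, the following hold.*

*(i) (Trees) If $\rho\le(1-\varepsilon)\rho_K$, then the path is agglomerative for every design in $\mathcal G(\rho)$ and every $y$.*

*(ii) (Splits) If $(1+\varepsilon)\rho_K\le\rho<1$, then under the design $G^\rho$ there is a nonempty open set of $y$ on which a single edge opens at least $\exp(K^{\varepsilon/2})$ times.*

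The constant has the following informal explanation. At $\lambda=1$, an unfused edge has a gap of at least about $\sqrt{2\pi}/K$. A study lies at most about $\sqrt{2\log K}$ from the mean of its cluster. To open an edge, two such residuals in other covariates, multiplied by $\rho$, must outweigh the gap. This requires $2\rho\sqrt{2\log K}\ge\sqrt{2\pi}/K$, that is, $\rho\ge\rho_K$.

Theorem 1 follows from two quantitative lemmas. The first limits the number of edges that can open.

**Lemma 2** *There are $\kappa\in(0,1)$ and $C,Q_0<\infty$ with the following property. Let $K$ be large, $Q\ge Q_0$, and the design be in $\mathcal G(\rho)$. Then for every $y$ and $\Lambda>0$, at most $CKe^{-(1-\varepsilon)Q}$ different edges open in $[\kappa^2\Lambda,\Lambda)$. Moreover, an edge with gap $d$ can open only in $[d^2,K^2d^2]$.*

The second shows that nearly as many edges can be made to run through exponentially many states.

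**Lemma 3** *There is $c>0$ with the following property. Let $K$ be large, $0<\rho<1$, and $L$ be an integer with $2\le L\le cKe^{-(1+\varepsilon)Q}$. Under the design $G^\rho$, there is a nonempty open set of $y$ on which the first covariate passes through at least $2^L$ different partitions and one edge opens at least $2^{L-2}$ times.*

Let $M_K(\rho)$ be the largest number of clustering patterns on one path, over all $y$ and all designs in $\mathcal G(\rho)$.

**Theorem 4** *Let $s=0$. There are $c,C>0$ such that, for all large $K$ and all $0<\rho<1$,*
$$cK\exp\Big\{-\frac{(1+\varepsilon)\pi}{4K^2\rho^2}\Big\}\ \le\ \log M_K(\rho)\ \le\ CK\exp\Big\{-\frac{(1-\varepsilon)\pi}{4K^2\rho^2}\Big\}+C\log K.$$
*The lower bound holds already for the design $G^\rho$.*

Since $\varepsilon$ is arbitrary, Theorems 1 and 4 give three regimes, with $a$ fixed and $K\to\infty$.

| Correlation | Worst-case number of patterns |
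|---|---|
| $\rho=a\rho_K$, $a<1$ | at most $p(K-1)+1$ |
| $\rho=a\rho_K$, $a>1$ | $\exp(K^{1-1/a^2+o(1)})$ |
| $a/K\le\rho<1$, $a>0$ | $\exp(\Theta(K))$ |

Lemma 2 and Theorems 1 and 4 are proved in Appendix A, and Lemma 3 in Appendix B.

## 4. Covariate-wise Weights

Tang and Song (2016) recommend $s>0$ when $K$ and $p$ are large, so that one tuning parameter can serve all covariates. These weights allow two covariates to be penalized at very different levels. As a result, the first regime above disappears.

**Theorem 5** *Let $s>0$, $p\ge2$, $K\ge43$ and $L=\lfloor (K-3)/20\rfloor$. For every $0<\rho<1$, under the design $G^\rho$, there is a nonempty open set of $y$ on which the first covariate passes through at least $2^L$ different partitions and one edge opens at least $2^{L-2}$ times.*

Here $\rho$ may be arbitrarily small relative to $K$. The construction, given in Appendix B, compensates by making the ranges of the two covariates very unequal.

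## 5. Splits under Gaussian Errors

The preceding results describe the worst case over responses. For a fixed non-orthogonal design, splitting is also typical.

**Theorem 6** *Let $s=0$. Suppose that all studies have the same sample size $n$ and the same positive definite, non-diagonal Gram matrix $G$, and that the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Suppose that at least $\pi_0K$ studies share one true coefficient vector, where $\pi_0>0$. There are $c>0$ and $K_0$, depending only on $G$ and $\pi_0$, such that for $K\ge K_0$,*
$$P(\text{at least } cK\text{ different edges open})\ge1-e^{-cK}.$$

The bound is uniform in $n$, so larger studies do not restore the tree. It applies even when all studies are homogeneous. The proof is in Appendix B. The splits that it finds occur near the bottom of the fusogram, and they do not conflict with the oracle property at a well-chosen $\lambda$.

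## 6. Concluding Remarks

For problem (1) with $s=0$, the tree interpretation of FLARCC is guaranteed up to correlation $(1-o(1))\rho_K$, and this range cannot be extended by any constant factor. Outside it, an exact path algorithm must allow for splits, and a fusogram should be checked for nesting before it is read as a dendrogram.

The exponential examples use finely tuned responses. We do not claim that typical paths are that long, or that solving (1) on a grid of $\lambda$ values is hard. Other exponents $r$, growing $p$, the sparsity penalty and non-Gaussian likelihoods are not covered here.

## Appendix A. Theorem Proofs

We begin with a profile that is used for both the upper and the lower bounds. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write $\mathcal Lf(e)=2f(e)-f(e-1)-f(e+1)$. Define
$$W_m(x)=m\,\phi\big(\Phi^{-1}(x/m)\big),\qquad 0\le x\le m.$$
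This function vanishes at both ends, is symmetric and concave, and has maximum $m/\sqrt{2\pi}$. It satisfies $W_m'(x)=-\Phi^{-1}(x/m)$ and $W_m''=-1/W_m$. Since $1/W_m$ is convex, Jensen's inequality gives
$$\mathcal LW_m(e)=\int_{-1}^1\frac{1-|t|}{W_m(e+t)}\,dt\ \ge\ \frac1{W_m(e)},\qquad e=1,\dots,m-1.\tag{5}$$

In Lemmas 7–9, we assume that $s=0$, the design is in $\mathcal G(\rho)$, and
$$h:=\sqrt{2p}\,K\rho\le1/4.$$
Put $V=K/\sqrt{2\pi}+1$. Define the *residual* $x_{j,k}(\lambda)$ as $y_{j,k}$ minus the mean of $y_{j,\cdot}$ over the cluster of covariate $j$ that contains $k$ at $\lambda$.

**Lemma 7** *For every $\lambda>0$:*

*(a) $\|x\|_2\le\|z\|_2\le\sqrt{2pK\lambda}$;*

*(b) every fitted difference is nonnegative;*

*(c) every unfused edge has $d\ge\sqrt\lambda/V$;*

*(d) every fused edge has $d\,(S-\sqrt\lambda/2)\le\lambda$, where $S$ is the sum of the residuals above the edge within its cluster.*

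**Proof of Lemma 7:** By (4), we may take $\lambda=1$.

(a) We have $\|G_k-I\|_2\le\rho\le1/2$, so (3) gives $\|z\|_2^2\le2pK$. On each cluster, $-x$ equals $z$ minus its mean, so $\|x\|_2\le\|z\|_2$.

For the other parts, put $\zeta_k=(G_k-I)z_k$. Then $\|\zeta\|_2\le\bar\zeta:=h/\sqrt K$. Fix a covariate, drop its index, and label the studies by rank. With $q_e=z_1+\dots+z_e$, we have
$$z_e+\zeta_e=v_e-v_{e-1},\qquad|\zeta_e|\le\bar\zeta,\qquad|q_e-v_e|\le h.$$

(b) Suppose that $\theta_e<0$, so that $v_e=-1/d_e$. Let $a<e<b$ be the nearest indices with $v_a,v_b\ge0$. For $a<i<b$ we have $v_i<0$, hence $\theta_i\le0$ and $z_i-z_{i+1}\ge d_i$. Also $v_{a+1}<v_a$ and $v_b>v_{b-1}$. Therefore
$$\bar\zeta>z_{a+1}>\dots>z_b>-\bar\zeta.$$
It follows that $d_e\le2\bar\zeta$ and $|v_e|\le v_a-v_e\le2K\bar\zeta$. Then $1=d_e|v_e|\le4h^2<1$, a contradiction.

(c) By (b), $\mathcal Lq(e)=d_e-\theta_e\le d_e$. Suppose that $q_e-h-W_K(e)$ has a positive maximum over $0\le e\le K$. It is attained at an interior $e$, where $v_e>W_K(e)$. At that point (5) gives
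$$1/W_K(e)\le\mathcal LW_K(e)\le\mathcal Lq(e)\le d_e\le1/v_e,$$
a contradiction. Thus $v_e\le W_K(e)+2h\le V$ for all $e$. An unfused edge has $v_e=1/d_e$, which proves (c).

(d) Let the cluster be $\{a+1,\dots,b\}$, with $a<e<b$. By (b), $v_a,v_b\ge0$, so $q_a,q_b\ge-h$. Hence
$$S=q_e-\frac{b-e}{b-a}q_a-\frac{e-a}{b-a}q_b\le v_e+2h\le\frac1{d_e}+\frac12.\qquad\blacksquare$$

The next lemma shows that the residuals have Gaussian tails for arbitrary data, uniformly along the path. Put
$$T_k=\max_j\max_{0<\lambda\le1}|x_{j,k}(\lambda)|.$$

**Lemma 8** *For $t\ge2$,*
$$\#\{k:T_k\ge t\}\le2pK(t+1)\,e^{\{5-(t-1)^2\}/2}.$$

**Proof of Lemma 8:** Fix a covariate. Call $k$ *high* if $x_k(\lambda)\ge t$ for some $\lambda\le1$. For a high $k$, let $i$ and $l$ be the numbers of estimates in $[y_k-1,y_k]$ and in $[y_k-t+1,y_k]$, respectively.

At the relevant $\lambda$, the cluster of $k$ has mean at most $y_k-t$. It therefore contains these $l$ studies and the next one below them. Subtract $y_k-t$ from their estimates and list the results as
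$$t=u_1>\dots>u_l\ge1>u_{l+1}.$$
Each $u_n$ is at most the corresponding residual, and members of the cluster above $k$ have positive residuals. For $n\le l$, the edge below $u_n$ thus has $S-1/2\ge(n-1/2)u_n$. Lemma 7(d) yields
$$u_n^2-\max(u_{n+1},0)^2\le2u_n(u_n-u_{n+1})\le\frac2{n-1/2}.$$
Sum over $i\le n\le l$ and use $\sum_{n=i}^l(n-1/2)^{-1}\le2+\log(l/i)$. This gives $(t-1)^2\le u_i^2\le5+2\log(l/i)$, so
$$i\le l\,e^{\{5-(t-1)^2\}/2}.$$

Partition the line into unit intervals, and select the largest high study in each interval that contains one. The number of high studies is at most the sum of $i$ over the selected studies. Each estimate is counted in at most $t+1$ of their values of $l$, so these values sum to at most $(t+1)K$. Negative residuals are treated by reflection, and there are $p$ covariates. ∎

**Lemma 9** *If an edge of covariate $j$ opens at $\lambda_0<1$, then for some study $k$ both of its estimates lie in an interval of length $2\rho(T_k+1)$ having $y_{j,k}$ as an endpoint.*

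**Proof of Lemma 9:** Immediately to the right of $\lambda_0$, the pattern and the signs are constant. There $\hat\beta(\lambda)=\beta^0+\lambda\beta^1$, where $\beta^0$ minimizes the quadratic term of (1) among arrays that are constant on the clusters.

The fitted difference of the edge is affine on this piece. It vanishes at $\lambda_0>0$ and is then positive, by Lemma 7(b). Its intercept is therefore negative. So if $A$ and $B$ are the clusters below and above the edge, then $\beta^0_{j,B}<\beta^0_{j,A}$.

Put $R=y-\beta^0$ and $\zeta^0_k=(G_k-I)R_k$. The normal equations say that, on each cluster, $\beta^0$ is the mean of $y+\zeta^0$. Thus $\|R-x\|_\infty\le\rho\|R\|_\infty$, and by Lemma 7(a),
$$\|R-x\|_\infty\le2\rho\|x\|_\infty\le 2h/\sqrt K\le1.$$
Consequently $|\zeta^0_{j,k}|\le\rho(T_k+1)$ for all $k$.

Since $\beta^0_{j,B}<\beta^0_{j,A}$, there are $k\in A$ and $l\in B$ with $y_{j,l}+\zeta^0_{j,l}<y_{j,k}+\zeta^0_{j,k}$. The edge lies between $y_{j,k}$ and $y_{j,l}$, and $y_{j,l}-y_{j,k}<\rho(T_k+T_l+2)$. Take whichever of $k,l$ has the larger $T$. ∎

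**Proof of Lemma 2:** Choose $\kappa\in(0,1)$ with $\kappa^3>1-\varepsilon$, and put $\tau=\kappa/(2\rho V)$. For large $K$ we have $\kappa\tau^2/2\ge(1-\varepsilon)Q$. Choose $Q_0$ so that $Q\ge Q_0$ implies $h\le1/4$ and $\tau\ge3$. By (4), we may take $\Lambda=1$.

An edge that opens in $[\kappa^2,1)$ has gap at least $\kappa/V=2\rho\tau$, by Lemma 7(c). Charge it to the study $k$ given by Lemma 9. Then $T_k+1\ge\tau$. The edges of one covariate do not overlap, so at most $2p(T_k+1)/\tau$ edges are charged to $k$.

Group the studies according to $\tau+n\le T_k+1<\tau+n+1$ and apply Lemma 8. The number of edges that open is at most
$$C'K\sum_{n\ge0}(\tau+n+1)^2e^{-(\tau+n-2)^2/2}\le CKe^{-\kappa\tau^2/2}\le CKe^{-(1-\varepsilon)Q}.$$

For the last assertion, let an edge open at $\lambda_0$. Lemma 7(c) gives $\lambda_0\le V^2d^2\le K^2d^2$. Now rescale so that $\lambda_0=1/2$. Lemmas 9 and 7(a) give $d\le2\rho(\sqrt{2pK}+1)\le K^{-1/2}$, so $d^2\le\lambda_0$. This inequality is invariant under (4). ∎

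**Proof of Theorem 1:** In case (i), $Q\ge(1-\varepsilon)^{-2}\log K$. The bound of Lemma 2 is then at most $CK^{1-1/(1-\varepsilon)}$, which is less than one for large $K$. As $\Lambda$ is arbitrary, no edge opens.

In case (ii), $Q\le(1+\varepsilon)^{-2}\log K$, so Lemma 3 applies with $L=\lfloor cK^{\varepsilon/(1+\varepsilon)}\rfloor$. Since $\varepsilon<1$, we have $2^{L-2}\ge\exp(K^{\varepsilon/2})$ for large $K$. ∎

**Proof of Theorem 4:** For the lower bound, put $b=cKe^{-(1+\varepsilon)Q}$ with $c$ from Lemma 3. If $b\ge2$, that lemma gives at least $2^{\lfloor b\rfloor}\ge2^{b/2}$ patterns. If $b<2$, the same bound holds because every path has at least two patterns.

For the upper bound, the trivial estimate $M_K(\rho)\le2^{pK}$ suffices when $Q<Q_0$. Let $Q\ge Q_0$ and $B=CKe^{-(1-\varepsilon)Q}$. By Lemma 2, all openings lie in $O(K\log K)$ of the intervals $[\kappa^{2n+2},\kappa^{2n})$, $n\in\mathbb Z$. These intervals and the stretches between them partition $(0,\infty)$ into $O(K\log K)$ intervals, in each of which at most $B$ edges open.

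Within one interval, the set of fused edges among those that do not open can only grow, so it takes at most $pK$ values. The interval therefore contains at most $pK2^B$ patterns. Hence $M_K(\rho)=O(2^BK^2\log K)$. ∎

## Appendix B. Constructions

### B.1 Configurations and Their Copies

It is convenient to allow gaps that are zero or infinite. Fix a positive definite Gram matrix $G$ common to all studies.

A *configuration* on a finite set of studies divides that set, separately for each covariate, into ordered *runs*. It prescribes a finite gap $d\ge0$ between neighbors in a run. An edge with $d=0$ is a *tie*, and the other edges are *ordinary*. Given an array $z$, the multiplier of an edge is the sum of the scores below it in its run.

We call $z$ a *certificate* at levels $\lambda_1,\dots,\lambda_p>0$ if:

- the scores on each run sum to zero;
- $z$ is equal across each tie, in the coordinate of that tie;
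- condition (2) holds on each ordinary edge.

The certificate is *strict* if each ordinary edge has $\theta\ne0$ or $|v|<\lambda_j/d$.

A data set, possibly with further studies, contains a *$\delta$-copy* of the configuration if each run appears, in order, as a string of consecutive studies for its covariate. The gaps within a run must differ from the prescribed gaps by less than $\delta$, and any gap immediately below or above a run must exceed $1/\delta$. These are open conditions on $y$, and they can always be met.

**Lemma 10** *Given a strict certificate, there is $\delta>0$ such that the following holds in every $\delta$-copy, at all levels within $\delta$ of the given ones. All ties are fused, and an ordinary edge is fused if and only if it has $\theta=0$ in the certificate.*

**Proof of Lemma 10:** A certificate minimizes the strictly convex function $\frac12\sum_kz_k^\top Gz_k+\sum_{\text{ordinary}}\lambda_j|\theta|/d$ subject to equality across ties. It is therefore unique.

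Take any sequence of copies and levels with $\delta\to0$, and restrict their solutions $z$ to the studies of the configuration. By (2), the multipliers just outside each run are $O(\delta)$. Summation by parts over the runs, as in (3), gives
$$\sum_k z_k^\top Gz_k\le O(1)+O(\delta)\|z\|_2.$$
So $z$ is bounded, and hence so are the multipliers within the runs. On a tie, $\lambda_j/d\to\infty$, so ties are eventually fused.

Every limit point of $z$ is thus a certificate, and $z$ converges to the given one. The strict inequalities on the ordinary edges then hold eventually. ∎

### B.2 A Folding System

Let $L\ge2$ and $\mathcal I=\{1,\dots,L\}\times\{+1,-1\}$. Let $A$ be the symmetric matrix indexed by $\mathcal I$ with
$$A_{(l,\sigma),(l+1,\sigma')}=\sigma',$$
and with zero entries whenever the first indices do not differ by one.

**Lemma 11** *Let $0<\gamma\le1/4$ and $H=I-\gamma A$. There is an affine map $f:[-1,1]\to\mathbb R^{\mathcal I}$ for which the system*
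$$\psi\ge0,\qquad\omega:=H\psi-f(t)\ge0,\qquad\psi_i\omega_i=0\quad(i\in\mathcal I)\tag{6}$$
*has a unique continuous solution $\psi(t)$ with the following property. For each $(\sigma_1,\dots,\sigma_L)\in\{\pm1\}^L$, there is a $t$ at which $\psi_{l,\sigma_l}>0$ and $\omega_{l,-\sigma_l}>0$ for all $l$. Along these $2^L$ values of $t$ in increasing order, some coordinate of $\psi$ changes from zero to positive at least $2^{L-2}$ times.*

**Proof of Lemma 11:** Put $a_l=\psi_{l,+}+\psi_{l,-}$ and $b_l=\psi_{l,+}-\psi_{l,-}$, with $a_0=b_{L+1}=0$. Then
$$(A\psi)_{l,\sigma}=\sigma a_{l-1}+b_{l+1},\qquad\psi^\top A\psi=2\sum_la_lb_{l+1}\le2\|\psi\|_2^2.$$
So $H$ is positive definite. System (6) characterizes the minimizer of $\frac12\psi^\top H\psi-f^\top\psi$ over $\psi\ge0$, which is unique and continuous in $f$.

Let $c_l=(\gamma/4)^{l-1}$. Take $f_{1,\sigma}=\sigma t$, and $f_{l,\sigma}=-2\sigma c_l$ for $l\ge2$. Define $t_1=t$ and $t_{l+1}=4a_l/c_l-2$. Then (6) says that $\psi_{l,\sigma}$ and $\omega_{l,\sigma}$ are the positive and negative parts of
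$$\sigma c_lt_l+\gamma b_{l+1}.\tag{7}$$
Hence $|b_l|\le2c_l|t_l|$ and $\big|a_l-c_l|t_l|\big|\le2\gamma|b_{l+1}|$. For $l<L$, it follows that
$$\big|t_{l+1}-(4|t_l|-2)\big|\le\tfrac14|t_{l+1}|,\qquad\gamma|b_{l+1}|\le\tfrac1{32}c_l|t_{l+1}|.\tag{8}$$
The first inequality has three consequences:

- if $|t_l|=1$, then $t_{l+1}>1$;
- if $t_l=0$, then $t_{l+1}<-1$;
- if $|t_{l+1}|\le1$, then $|t_l|\ge3/16$.

We claim that for any $l\le L$ and signs $\sigma_1,\dots,\sigma_{l-1}$, there is a closed interval that $t_l$ maps onto $[-1,1]$ and on which $3/16\le\sigma_it_i\le1$ for all $i<l$. This is clear for $l=1$. Given such an interval and a sign $\sigma_l$, pass to a subinterval that $\sigma_lt_l$ maps onto $[0,1]$. There the range of $t_{l+1}$ contains $[-1,1]$, so a further subinterval is mapped exactly onto $[-1,1]$. On it, $\sigma_lt_l\ge3/16$. This proves the claim.

For $l=L$, we obtain $2^{L-1}$ disjoint intervals. In each, choose one point with $t_L=1$ and one with $t_L=-1$. At these points, (8) and $b_{L+1}=0$ give $c_l|t_l|>\gamma|b_{l+1}|$ for all $l$. So (7) has the required strict signs. Between the two points of each interval, one of $\psi_{L,+}$ and $\psi_{L,-}$ changes from zero to positive. One of them does so in at least half of the intervals. ∎

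### B.3 Embedding the System in FLARCC

For even $m\ge2$, define
$$U_e=W_{m+2}(e+1)-W_{m+2}(1),\qquad e=0,\dots,m.$$
This sequence is symmetric and concave, vanishes at its ends, and is positive in between. By concavity and symmetry, $W_{m+2}$ changes by at most $W_{m+2}(1)$ over a distance of at most one. The integral in (5) and the formula for $W'_{m+2}$ therefore give
$$0<\mathcal LU(e)\le\frac1{U_e}\quad(0<e<m),\qquad U_{e-1}-U_e\le\Phi^{-1}\Big(\frac{e+1}{m+2}\Big)\quad(1\le e\le m).\tag{9}$$
Also $U_{m/2}\sim m/\sqrt{2\pi}$ as $m\to\infty$. We write $U'$ for the same sequence with an even $m'$ in place of $m$.

**Proof of Lemma 3:** Under $G^\rho$, covariates $3,\dots,p$ decouple, so we take $p=2$. The parameters $\kappa\in(0,1)$, the integer $g\ge5$, and $m,m'$ are chosen in Step 5. Put
$$\mu=\frac g2-\rho^2,\qquad\gamma=\frac{\rho^2}{4\mu}\le\frac16,\qquad d_*=\frac1{\kappa U_{m/2}},\qquad\bar\xi=\frac{g\,d_*}{2\rho(g-4)}.$$
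Apply Lemma 11 with this $\gamma$. Reparametrize $t\in[-1,1]$ affinely and increasingly by $\lambda\in[1,1/\kappa]$, so that $f=f^0+\lambda f^1$. For a small $\eta>0$, define vectors $(d_i)$ and $(\xi_i)$ indexed by $\mathcal I$ through
$$\frac1{d_i}=\frac1{d_*}-\mu\eta f^1_i,\qquad\rho(g-4)\xi_i=\mu(Hd)_i-\mu\eta f_i^0,\tag{10}$$
and put $u_i=(d_i-\eta\psi_i(\lambda))/2$.

As $\eta\to0$, we have $d_i\to d_*$ and $u_i\to d_*/2$, uniformly in $\lambda$. The row sums of $A$ lie in $[-2,2]$, and $0<\mu(1\pm2\gamma)<g/2$. We may therefore fix $\eta$ so small that $d_i>0$ and
$$0<\xi_i<\bar\xi,\qquad0<\rho u_i<\bar\xi,\qquad\mu\eta\,\omega_i<\lambda/d_i\tag{11}$$
for all $i$ and all $\lambda\in[1,1/\kappa]$.

*Step 1: The configuration.* Form a signed multigraph on $\mathcal I$ with one *link* of sign $A_{ii'}$ for each pair with $A_{ii'}\ne0$. Add two links of opposite signs between $(1,+)$ and $(1,-)$, and two between $(L,+)$ and $(L,-)$. Every vertex now has degree four, and the signed adjacency matrix is still $A$.

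For each $i\in\mathcal I$, create a *switch* consisting of a lower and an upper block of $g$ studies each. A block contains one study for each of the four links at $i$, and $g-4$ further studies called *drivers*. Create also two sets $F$ and $F'$ of $m$ and $m'$ studies.

Covariate 1 has two runs.

- The first lists the first half of $F$, then the switches in any order, each with its lower block first, and then the second half of $F$. Studies within a block are tied, and the gap between the blocks of switch $i$ is $d_i$. The gap after the $e$th study of $F$ is $1/(\kappa U_e)$ for $0<e<m$, $e\ne m/2$. All remaining gaps equal $d_*$.
- The second is $F'$, with all edges tied.

Covariate 2 has the following runs.

- The set $F$ is a run with all edges tied.
- The four studies belonging to a link form two runs, each a tied pair with one study from either switch. A positive link pairs lower with lower and upper with upper. A negative link pairs lower with upper.
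- The *main run* consists of $F'$ and the drivers. Its order and gaps are determined by positions on a line. The $e$th study of $F'$ has position $\chi_e=\kappa(U'_{e-1}-U'_e)$. The drivers of switch $i$ have position $\xi_i$ if they are in the lower block and $-\xi_i$ if they are in the upper block.

Any remaining study forms a run by itself for both covariates and is assigned $z=0$.

*Step 2: The candidate certificate.* For $\lambda\in[1,1/\kappa]$, define $z$ as follows.

| Study | $z_1$ | $z_2$ |
|---|---|---|
| $e$th study of $F$ | $\lambda\kappa(U_e-U_{e-1})$ | $0$ |
| $e$th study of $F'$ | $0$ | $-\chi_e$ |
| lower driver of switch $i$ | $u_i$ | $-\xi_i$ |
| upper driver of switch $i$ | $-u_i$ | $\xi_i$ |
| link study of switch $i$ | $u_i$ if lower, $-u_i$ if upper | $-\rho$ times the mean of $z_1$ over its pair |

This array is equal across ties. The scores are $z_1+\rho z_2$ for covariate 1 and $z_2+\rho z_1$ for covariate 2. They sum to zero on each run: the sums over $F$ and $F'$ telescope, the lower and upper contributions of a switch cancel, and the link pairs balance by definition.

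*Step 3: The edges of covariate 1.* The scores of each switch sum to zero. So every ordinary edge that is not inside a switch has $v=\lambda/d$. Its fitted difference is one of
$$\frac1{\kappa U_e}-\lambda\kappa\mathcal LU(e),\qquad d_*+u_i-\tfrac12\lambda\kappa\mathcal LU(m/2),\qquad d_*+u_i+u_{i'},$$
according as it lies within $F$, between $F$ and a switch, or between two switches. All three are positive by (9), (11) and $\lambda\kappa^2<1$.

The total score of the lower block of switch $i$ is
$$gu_i-\frac{\rho^2}2\big(4u_i+(Au)_i\big)-\rho(g-4)\xi_i=2\mu(Hu)_i-\rho(g-4)\xi_i.$$
The multiplier $v_i$ of the edge between the two blocks equals $\lambda/d_*$ plus this total. Substituting (10), we find for this edge
$$\theta_i=d_i-2u_i=\eta\psi_i,\qquad\frac\lambda{d_i}-v_i=\mu\eta\,(H\psi-f^0-\lambda f^1)_i=\mu\eta\,\omega_i.\tag{12}$$
Moreover $v_i>0$ by (11). Thus (2) follows from (6), and it is strict at the $2^L$ values of $\lambda$ supplied by Lemma 11.

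*Step 4: The edges of covariate 2.* Only the main run has ordinary edges, and all of them have $\theta=0$. It suffices to show that $|v|d<1$ on these edges. Let $N_0=\#\{e:\chi_e\le-\bar\xi\}$, and suppose that
$$4gL\le(1-\kappa)N_0.\tag{13}$$
Then $N_0\ge1$, and by symmetry all drivers lie strictly between $\chi_{N_0}$ and $\chi_{m'+1-N_0}$.

Consider an edge with exactly $e$ members of $F'$ below it, so that $0<e<m'$. By (9), its gap is at most $\chi_{e+1}-\chi_e\le\kappa/U'_e$. Its multiplier is $\kappa U'_e$ plus the scores of the drivers below it.

The drivers contribute zero unless $N_0\le e\le m'-N_0$. In that range, they contribute at most $4gL\bar\xi$ in absolute value by (11), while $\kappa U'_e\ge\kappa U'_{N_0}\ge N_0\bar\xi$. In every case,
$$|v|d\le\kappa^2(1+4gL/N_0)\le\kappa^2(2-\kappa)<1.$$

*Step 5: The parameters.* Choose $\kappa$ and $g$ with $g^2/\{(g-4)^2\kappa^6\}<1+\varepsilon/2$. Let $m$ and $m'$ be the largest even integers not exceeding $\kappa K$ and $(1-\kappa)K/2$, respectively. Since $U_{m/2}\sim\kappa K/\sqrt{2\pi}$, for large $K$ and all $\rho$ we have
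$$\tfrac12(\bar\xi/\kappa)^2\le(1+\varepsilon/2)Q.$$
For each $b>1$, the function $e^{bx^2/2}\Phi(-x)$ is bounded away from zero on $x\ge0$. So (9) gives
$$N_0\ge m'\,\Phi(-\bar\xi/\kappa)-2\ge c_1Ke^{-(1+\varepsilon)Q}-2,$$
where $c_1>0$ depends only on $\varepsilon$.

If $2\le L\le cKe^{-(1+\varepsilon)Q}$, then $N_0\ge(c_1/c-1)L$. Hence (13) holds when $c$ is small enough. The construction uses $m+m'+4gL\le m+2m'\le K$ studies.

We now have strict certificates at $2^L$ values of $\lambda$. Apply Lemma 10 to each and take the smallest $\delta$. In every $\delta$-copy, at each of these values, (12) shows that switch $i$ is fused exactly when $\psi_i=0$. Both conclusions follow from Lemma 11. ∎

**Proof of Theorem 5:** Again take $p=2$. Use Steps 1–3 above with $g=5$, $m=2$, $\kappa=1/2$ and $F'$ empty. This takes $20L+2$ studies, so at least one study remains as a run by itself.

Use the levels $\lambda_1=\lambda$ and $\lambda_2=\Gamma\lambda$. The candidate $z$ does not depend on $\Gamma$. For large $\Gamma$, every ordinary edge of the main run therefore satisfies $|v|<\lambda_2/d$, which replaces Step 4. We again obtain $2^L$ strict certificates and a common $\delta$.

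Both covariates have at least two runs. By moving runs apart in a $\delta$-copy, we can give the two ranges any sufficiently large values, and so arrange that $\nu_2/\nu_1=\Gamma$. This ratio stays close to $\Gamma$ on a neighborhood of the resulting $y$. Parametrizing the path by $\lambda\nu_1$ and applying Lemma 10 completes the proof. ∎

### B.4 A Configuration That Occurs at Random

**Proof of Theorem 6:** Let $\Sigma=G^{-1}$, so that $z_k$ is $\Sigma$ times the score vector of study $k$. Since $\Sigma$ is not diagonal, we may relabel the covariates and change the sign of one of them so that $\Sigma_{12}<0$. Put $D=\sqrt{\Sigma_{22}}$ and $\tau=-\Sigma_{12}/(2D)>0$.

*Step 1: A configuration with one split.* Set
$$w_{-1}=w_0=2/\tau,\qquad w_1=w_0+\tau/(2\Sigma_{11}).$$
Extend $w$ in both directions by $\Sigma_{11}\mathcal Lw(e)=1/(2w_e)$, $e\ne0$. On each side, stop at the first nonpositive term and replace it by zero. The process does stop. Otherwise concavity would give $w_e=O(|e|)$, so $\sum1/w_e$ would diverge and the outward increments would tend to $-\infty$, contradicting positivity. We obtain indices $a\le-2$ and $b\ge2$ with $w_a=w_b=0$ and
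$$\Sigma_{11}\mathcal Lw(0)=-\tau/2,\qquad\Sigma_{11}\mathcal Lw(e)\le1/(2w_e)\quad(a<e<b,\ e\ne0).$$

Let studies $a+1,\dots,b$ form a run for covariate 1, with gap $1/w_e$ between $e$ and $e+1$. Add a study $*$ that forms a run with study $0$ for covariate 2, lying below it at gap $D$. All other runs are singletons.

Assign the multipliers $v_e=\lambda w_e$ on the first run and $v_*=1/(2D)$ on the second. They determine the scores and hence $z$. Study $0$ has score zero for covariate 1, and we get
$$\theta_*=0,\qquad\theta_e=\frac1{w_e}-\lambda\Sigma_{11}\mathcal Lw(e)+\tau\mathbf 1\{e=-1\}-\tau\mathbf 1\{e=0\}.$$
For $1/2<\lambda<2$, we have $v_*<\lambda/D$ and $\theta_e>0$ for $e\ne0$, while $\theta_0=\tau(\lambda-1)/2$. At $\lambda=3/2$, this is a strict certificate with edge $0$ unfused.

Changing $(v_0,v_*)$ by a vector $\Delta$ changes $(\theta_0,\theta_*)$ by $-\Omega\Delta$, where
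$$\Omega=\begin{pmatrix}2\Sigma_{11}&-\Sigma_{12}\\-\Sigma_{12}&2\Sigma_{22}\end{pmatrix}$$
is positive definite. For $\lambda$ slightly below one, take $\Delta=\Omega^{-1}(\tau(\lambda-1)/2,\,0)^\top$. This makes $\theta_0=\theta_*=0$, lowers $v_0$ by a small positive amount, and preserves the other strict inequalities. We obtain a strict certificate with edge $0$ fused.

By Lemma 10, there is $\delta>0$, depending only on $G$, such that edge $0$ opens in every $\delta$-copy. Decrease $\delta$ so that $1/\delta$ exceeds every prescribed gap by more than $\delta$.

*Step 2: Counting copies.* The configuration has $n_0=b-a+1$ studies and $n_0-1$ edges. By (4), rescaling $y$ does not change which edges open, and neither does a common translation. So we may assume that the $y_k$ are independent normal vectors with covariance $K^2\Sigma$, and that at least $\pi_0K$ of them have mean zero. Let $Z$ be the number of ordered $n_0$-tuples of studies that form a $\delta$-copy. Constants below depend only on $G$ and $\pi_0$.

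Fix a tuple of mean-zero studies. Its density on $[-K,K]^{pn_0}$ is at least $cK^{-pn_0}$. The part of this cube on which the tuple alone is a $\delta$-copy has volume at least $cK^{pn_0-(n_0-1)}$. Indeed, $n_0-1$ gaps are confined to fixed intervals, and each run can be translated over its own range of length proportional to $K$.

Given the tuple, the copy survives if each other study avoids, in each coordinate, a set of bounded length. All marginal densities are $O(1/K)$, so this has probability at least $(1-C/K)^K\ge c$. There are at least $cK^{n_0}$ tuples of mean-zero studies. Hence $EZ\ge c'K$.

Join two studies if they are adjacent for some covariate with a gap of at most $1/\delta$. Each copy is a connected component of this graph, and the component determines the ordering of the tuple. So different copies are disjoint, and at least $Z$ different edges open.

Deleting or inserting one study can create or destroy only copies that contain that study or one of its at most $2p$ neighbors. Changing one $y_k$ therefore changes $Z$ by at most $4p+2$. The bounded differences inequality (McDiarmid, 1989) states that a function of $K$ independent arguments, each of which can change it by at most $B$, falls $t$ or more below its mean with probability at most $\exp\{-2t^2/(KB^2)\}$. Taking $t=c'K/2$ and $B=4p+2$ completes the proof. ∎
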